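# Finite Codes for Exact Distributed Sampling of Entropic Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a distributed coupling sampler can be exact in its joint law as well as in its marginals. Two parties hold private empirical measures on $[0,1]^d$ with arbitrary real coordinates. After exchanging finitely many bits, they must draw any number of independent pairs from the entropic transport plan with regularization $\lambda$, using shared randomness and no further messages. Our main result is a compiler that achieves this with zero error and a bit budget depending only on $d$ and $\lambda$. For large $\lambda$ the budget is zero. For fixed $d\ge2$ and $\lambda\to0$, the optimal budget is $\Theta(\lambda^{-(d+1)})$ for squared Euclidean cost and $e^{\Theta(1/\lambda)}$ for Euclidean cost. The compiler solves the Sinkhorn equations inside a tensor algebra whose small elements can be realized by shared randomness. The lower bounds come from a Bell-type inequality on a hexagon, and they also hold for randomized protocols with exponentially small sampling error.

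## 1 Introduction

### 1.1 Motivation

Schrödinger-bridge flow matching trains on source–target pairs drawn from an entropic transport plan (Tong et al., 2024). Mai et al. (2026) introduced a model for producing transport pairs when the two samples belong to different parties: the parties communicate first, and afterwards sample from shared randomness. Their samplers reproduce both marginals exactly, while the joint law is controlled only through its approximate cost. We ask: *can a finite transcript make the entire entropic plan exact, and how long must it be?*

A negative answer looks plausible. Each entry of the plan depends on the real coordinates of both samples, so after finitely many bits neither party can generally compute even one entry. Sampling, however, does not require computing. Suppose Alice and Bob see a common random sign $\sigma$ and output signs with means $\sigma s$ and $\sigma t$. Their correlation is exactly $st$, although neither knows this product. We show that the same mechanism can supply everything the transcript leaves undetermined.

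### 1.2 Research Questions

The question has three parts. RQ1 asks whether exact sampling is possible with communication independent of sample size and coordinate precision. RQ2 asks whether communication can be avoided altogether. RQ3 asks how the optimal budget grows as the regularization vanishes.

### 1.3 Contributions and Evidence

Theorem 1 is a compiler from approximate agreement on finitely many moments to an exact sampler. Theorem 2 instantiates it for every $\lambda>0$, answering RQ1. Corollary 1 answers RQ2 positively for large $\lambda$. For RQ3, Theorem 3 gives a shorter interactive code for squared cost, and Theorem 4 gives matching lower bounds. Writing $B_q(\lambda)$ for the optimal budget under cost $\|x-y\|_2^q$, we obtain, for fixed $d\ge2$ and $\lambda\to0$,

$$B_1(\lambda)=e^{\Theta(1/\lambda)},\qquad B_2(\lambda)=\Theta\big(\lambda^{-(d+1)}\big).$$

The evidence is entirely theoretical. All proofs are in Appendix A.

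## 2 Related Work

The sampler model is due to Mai et al. (2026). Their lower bounds concern cost certificates, and their hard instances can be sampled without communication. Communication-free couplings with approximately optimal cost appear in Charikar (2002) and Li and Anantharam (2019). Daliri et al. (2024) use a few bits to draw one pair from a nearly maximal coupling. Federated Sinkhorn (Kulcsar et al., 2025) exchanges scaling vectors whose length grows with the support and reaches the plan in the limit. None of these gives an exact entropic sampler from a finite transcript.

The closest ideas come from the simulation of non-signalling correlations. Degorre et al. (2008) express such correlations as signed mixtures of communication-free ones. Regev and Toner (2010) simulate binary quantum correlators exactly with two bits, building on the power-series method of Krivine (1979). Full quantum statistics can require infinite communication (de Gois et al., 2026).

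We also borrow several standard tools: tensor algebras (Varopoulos, 1967), linearization of the Sinkhorn equations (Carlier and Laborde, 2020), positive kernel features (Scetbon and Cuturi, 2020), local moment expansions (Greengard and Strain, 1991), successive refinement (Tsitsiklis and Luo, 1987), and the inner-product discrepancy bound (Chor and Goldreich, 1988). Our hexagon inequality is in the spirit of the chained Bell inequalities (Braunstein and Caves, 1990).

## 3 Problem Formulation and Assumptions

### 3.1 Exact Coupling Output

Let $C_q(x,y)=\|x-y\|_2^q$ and $K=e^{-C_q/\lambda}$. Write $\mu(f)=\int f\,d\mu$. For any positive kernel $K$ and finitely supported $\mu,\nu$, exactly one coupling has a density of the form $a(x)K(x,y)b(y)$ with respect to $\mu\otimes\nu$, with $a,b>0$ (Sinkhorn, 1967). This is the *Sinkhorn plan* $\pi_{\mu,\nu}$. It minimizes $\int C_q\,d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$ over couplings.

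**Definition 1 (Exact distributed sampler).** Alice holds $\mu$ and Bob holds $\nu$. Using public coins $R$, they exchange a transcript $\mathsf T$. To produce a pair, they draw a fresh public seed $\omega$, whose law may depend on $(R,\mathsf T)$. Alice draws $X$ from a law determined by $(\mu,R,\mathsf T,\omega)$. Bob independently draws $Y$ from a law determined by $(\nu,R,\mathsf T,\omega)$. Let $\Pi_{\mathsf T}$ be the law of $(X,Y)$ given $(R,\mathsf T)$.

The protocol is *exact* if $\Pi_{\mathsf T}=\pi_{\mu,\nu}$ always. It is *$\tau$-accurate* if, on every input, $\mathrm{TV}(\Pi_{\mathsf T},\pi_{\mu,\nu})\le\tau$ with probability at least $2/3$. The least worst-case transcript length of an exact protocol is $B_q(\lambda)$.

Independent seeds give independent pairs, so one transcript serves any number of draws.

### 3.2 Standing Assumptions

**Assumption 1 (Bounded inputs).** The inputs are finitely supported probability measures on $[0,1]^d$, with arbitrary real locations and weights, and $q\in\{1,2\}$. The dimension is fixed and implied constants may depend on it.

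**Assumption 2 (Communication model).** Only transmitted bits are charged. Local computation and randomness are unrestricted.

## 4 Theoretical Results

We begin with an approximate baseline, then state the compiler, two codes that instantiate it, and the lower bounds.

### 4.1 An Approximate Grid Baseline

**Proposition 1 (Grid sampler).** Let $\nu$ be uniform on $n$ points. If Bob sends his counts on a grid of cell diameter $\Delta\le1$, using $O(\Delta^{-d}\log(n+1))$ bits, the parties can sample within total variation $O(\Delta/\lambda)$ of $\pi_{\mu,\nu}$.

This adapts the grid protocol of Mai et al. Its budget diverges as the error tends to zero.

### 4.2 Tensor-Corrected Exact Coupling

**Definition 2 (Tensor norm).** For a real function $F(s,s')$, let $\|F\|_\otimes$ be the infimum of all $t\ge0$ for which $F(s,s')=t\,\mathbb E_\omega[f_\omega(s)g_\omega(s')]$ with $|f_\omega|,|g_\omega|\le1$.

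This norm dominates the supremum norm. Multiplying independent representations shows that it is submultiplicative. Mixing countably many representations gives the triangle inequality and completeness. The functions of finite norm therefore form a Banach algebra.

A *feature system* with parameters $(M,\Lambda)$, $\Lambda\ge2$, consists of functions $u_z,v_z$, $z\in[M]$, with values in $[1/\Lambda,\Lambda]$. Its kernel is $K_0(x,y)=\frac1M\sum_zu_z(x)v_z(y)$. Given $(\mu,\nu)$, let $a,b$ be Sinkhorn scalings for $K_0$, and set

$$s_z=\mu(au_z),\quad t_z=\nu(bv_z),\quad \rho_z=\frac{s_zt_z}{M},\quad f_z=\frac{au_z}{s_z},\quad g_z=\frac{bv_z}{t_z}.$$

Here $a,b$ are extended to the whole cube by the marginal equations $a=M/\sum_z t_zu_z$ and $b=M/\sum_z s_zv_z$. Then $\rho$ is a probability vector and

$$aK_0b=\sum_z\rho_zf_zg_z,\qquad \mu(f_z)=\nu(g_z)=1,\qquad \sum_z\rho_zf_z\equiv\sum_z\rho_zg_z\equiv1.\tag{1}$$

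Each of $u,v,a,b,s,t$ varies by a factor of at most $\Lambda^2$. With $L=\Lambda^4$, it follows that

$$f_z,\ g_z,\ aK_0b\in[1/L,L],\qquad \rho_z/\rho_{z'}\le L.\tag{2}$$

The inputs consistent with a transcript form a rectangle $\mathcal A\times\mathcal B$. The next definition says when it is small enough.

**Definition 3 (Settled rectangle).** Put $\epsilon=1/(100M^2)$. A rectangle is *$\theta$-settled* if there is a reference pair $(\mu_0,\nu_0)$, with data $\bar a,\bar b,\rho,\bar f,\bar g$ as above, such that for all $\mu\in\mathcal A$ and all $z,z'$,

$$|\mu(\bar f_z)-1|\le\theta\epsilon,\qquad |\mu(\bar f_z\bar f_{z'})-\mu_0(\bar f_z\bar f_{z'})|\le\epsilon\,\mu_0(\bar f_z\bar f_{z'}),$$

and the same holds for all $\nu\in\mathcal B$ with $\bar g$ and $\nu_0$.

**Theorem 1 (Exact-sampler compiler).** There is an absolute constant $A$ with the following property. Let $K$ be a positive kernel, and take a feature system with $\|K-K_0\|_\otimes\le\theta:=\Lambda^{-A}$. On every $\theta$-settled rectangle, the Sinkhorn plans of $K$ can be sampled exactly without communication.

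The tolerance $\theta$ does not depend on $M$. This matters for Euclidean cost, where exponentially many features are used.

**Corollary 1 (Zero communication).** For an absolute $c>0$, every cost $C$ with $\|C\|_\otimes\le c\lambda$ has a communication-free exact sampler. In particular, $B_1(\lambda)=B_2(\lambda)=0$ for all $\lambda\ge\lambda_0(d)$.

### 4.3 Cell-Mass Codes

**Theorem 2 (Finite communication).** For every $\lambda>0$ and $q\in\{1,2\}$, there is a deterministic exact protocol in which each party sends one message of $e^{O(1+1/\lambda)}$ bits, listing rounded cell masses.

### 4.4 Interactive Moment Codes

**Theorem 3 (Squared-cost protocol).** For $q=2$ and $\lambda\to0$, there is a deterministic exact protocol using $O(\lambda^{-(d+1)})$ bits.

A first exchange of cell masses and local moments locates the scalings to polynomial accuracy. Then $O(1/\lambda)$ rounds, each of $O(\lambda^{-d})$ bits, successively halve the remaining error.

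### 4.5 Sampler Lower Bounds

Suppose output points carry labels in $\mathbb Z_3$. Let $I$ and $J$ be the labels of $X$ and $Y$, and put $\Gamma(\mu,\nu)=\Pr[I=J=1]$.

**Lemma 1 (Hexagon inequality).** If the four pairs in $\{\mu,\mu'\}\times\{\nu,\nu'\}$ have the same coins and transcript, then

$$|\Gamma(\mu,\nu)-\Gamma(\mu',\nu)-\Gamma(\mu,\nu')+\Gamma(\mu',\nu')|\le\sum_{\text{four pairs}}\Pr[J=I+1].$$

On a hexagon with alternating source and target vertices, $J=I+1$ will mean transport along a long diagonal, which is exponentially rare. The lemma then forces the circulation around the hexagon to be almost additive in the two inputs. We hide an inner product in that circulation.

**Theorem 4 (Lower bounds).** Let $d\ge2$ and $\lambda\to0$. Every $e^{-1/(16\lambda)}$-accurate protocol, with any number of rounds, uses $e^{\Omega(1/\lambda)}$ bits if $q=1$ and $\Omega(\lambda^{-(d+1)})$ bits if $q=2$. This remains true for uniform measures on $n$ distinct points, for every $n\ge n_0(\lambda,d)$.

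### 4.6 Tightness

The upper and lower bounds both count the entire transcript, with no oracle stage or promise on the inputs. They match up to a constant factor for squared cost, and up to a constant in the exponent for Euclidean cost. At these orders, accuracy $e^{-1/(16\lambda)}$ already costs as much as zero error.

## 5 Discussion & Conclusion

Two parties can sample their entropic plan exactly and indefinitely after a conversation whose length is independent of their sample sizes. The gap between the two costs reflects the spectra of their kernels. The Gaussian kernel has order $\lambda^{-d}$ Fourier modes above $e^{-\Theta(1/\lambda)}$, while the Laplace kernel has exponentially many. The hexagon makes each such mode cost order $1/\lambda$ bits.

We make no claim about running time. The lower bounds require two dimensions and concern samplers whose law is accurate conditional on the transcript. The rate for $d=1$, the constant in the Euclidean exponent, and the exact zero-communication threshold remain open.

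## Appendix A: Full Proofs

Auxiliary notation is local to each proof.

### A.1 Proof of Proposition 1

Let $\hat y$ be the center of the cell containing $y$. Alice computes the Sinkhorn plan between $\mu$ and the rounded $\nu$. The seed selects a cell according to its $\nu$-mass. Alice samples from her plan conditioned on that cell, and Bob samples from $\nu$ conditioned on it.

The result is the Sinkhorn plan $\hat\pi$ for $\hat C(x,y)=C_q(x,\hat y)$. It has the same marginals as $\pi=\pi_{\mu,\nu}$, so Pinsker's inequality gives

$$4\,\mathrm{TV}^2\le\int\log\frac{d\pi}{d\hat\pi}\,d(\pi-\hat\pi)=\frac1\lambda\int(\hat C-C_q)\,d(\pi-\hat\pi)\le O(\Delta/\lambda)\,\mathrm{TV}.\qquad\square$$

### A.2 Proof of Theorem 1

All constants in this proof are absolute. Let $\mathcal V$ be the algebra of Definition 2 with $s=(\mu,x)$ and $s'=(\nu,y)$, where $\mu\in\mathcal A$ and $\nu\in\mathcal B$. Write $\|\cdot\|$ for its norm. Let $\mathsf E_x$ and $\mathsf E_y$ integrate against $\mu$ and $\nu$. Each acts on one factor of a representation, so each is a contraction on $\mathcal V$. Call $h$ *centered* if $\mathsf E_xh=\mathsf E_yh=0$.

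**Step 1: a base density.** Define

$$f_z=\bar f_z+1-\mu(\bar f_z),\qquad g_z=\bar g_z+1-\nu(\bar g_z),\qquad p_0=\sum_z\rho_zf_zg_z.$$

By (1) and (2), $f_z\in[1/(2L),2L]$, $\mathsf E_xf_z=1$ and $\sum_z\rho_zf_z=1$, and likewise for $g$. Hence $\mathsf E_xp_0=\mathsf E_yp_0=1$ and $\|p_0\|\le4L^2$. The product $\bar a(x)\bar b(y)$ is at most $L^2$, so the error $E=\bar aK\bar b-p_0$ satisfies

$$\|E\|\le L^2\theta+3L\theta\le2L^2\theta.$$

**Step 2: a matrix inverse.** For an $M\times M$ matrix over $\mathcal V$, put $[W]=\max_z\sum_{z'}\|W_{zz'}\|$. Define

$$S_\mu(z,z')=\mu(f_zf_{z'})\rho_{z'}.$$

This matrix is stochastic, and it is self-adjoint and positive semidefinite on $L^2(\rho)$. Its entries lie in $[\rho_{z'}/(2L),2L\rho_{z'}]$. Doeblin's contraction therefore gives

$$|S_\mu^k(z,z')-\rho_{z'}|\le4L\big(1-\tfrac1{2L}\big)^{k-1}\rho_{z'}.$$

Thus $W_\mu=\sum_{k\ge1}(S_\mu^k-\mathbf 1\rho^\top)$ has entries bounded by $8L^2\rho_{z'}$. These depend only on $\mu$, so $[W_\mu]\le8L^2$. Also $W_\mu\succeq0$, $W_\mu\mathbf 1=0$, and $I+W_\mu$ inverts $I-S_\mu$ on vectors of $\rho$-mean zero. Define $S_\nu,W_\nu$ from $g$ in the same way. We claim that

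$$J=I+W_\mu+W_\nu\quad\text{satisfies}\quad[J^{-1}]\le L^{O(1)}.\tag{3}$$

Let $J_0=I+W$ be the value of $J$ at the reference pair. Then $J_0^{-1}=I-W+WJ_0^{-1}W$. Since $J_0\succeq I$, Cauchy–Schwarz in $L^2(\rho)$ bounds the entries of the last term by $(16L^2)^2\rho_{z'}$. Hence $[J_0^{-1}]\le L^{O(1)}$.

To compare $J$ with $J_0$, note that

$$\langle\xi,(I-S_\mu)\xi\rangle_\rho=\tfrac12\sum_{z,z'}\rho_z\rho_{z'}\,\mu(f_zf_{z'})(\xi_z-\xi_{z'})^2.$$

Here $\mu(f_zf_{z'})=\mu(\bar f_z\bar f_{z'})+1-\mu(\bar f_z)\mu(\bar f_{z'})$. By Definition 3, this is within a factor $1\pm2\epsilon$ of its reference value, which is at least $1/L$. Inverting the quadratic forms gives $\pm(W_\mu-W_{\mu_0})\preceq3\epsilon J_0$, and similarly for $\nu$.

Work in the orthonormal basis $\rho_z^{-1/2}\mathbf 1_{\{z\}}$. Each entry of $U=J_0^{-1/2}(J-J_0)J_0^{-1/2}$ is a function of $\mu$ plus a function of $\nu$, both bounded by $3\epsilon$. Entries of $U^k$ therefore have norm at most $M^{k-1}(6\epsilon)^k$, and entries of $(I+U)^{-1}-I$ have norm at most $12\epsilon$.

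Rows of $J_0^{-1/2}$ have $\ell_1$-norm at most $\sqrt M$, so entries of $J^{-1}-J_0^{-1}$ have norm at most $12M\epsilon$. Returning to the standard basis costs a factor of at most $\sqrt L$, by (2). Thus $[J^{-1}-J_0^{-1}]\le12M^2\epsilon\sqrt L\le\sqrt L$, proving (3).

**Step 3: the linearized equations.** We construct a linear map $\mathcal S:\mathcal V\to\mathcal V$ of norm $L^{O(1)}$ such that $p_0\,\mathcal Sr+r$ is centered. For each fixed input pair, $\mathcal Sr$ will be a function of $x$ plus a function of $y$.

Put $\bar r=\mathsf E_x\mathsf E_yr$, $r_1=\mathsf E_yr-\bar r$ and $r_2=\mathsf E_xr-\bar r$. The vectors $\alpha_z=\mathsf E_x(f_zr_1)$ and $\beta_z=\mathsf E_y(g_zr_2)$ have $\rho$-mean zero. Set

$$\zeta=J^{-1}\big((I+W_\mu)\alpha+(I+W_\nu)\beta\big),\quad \xi=(I+W_\nu)(\zeta-\beta),\quad \xi'=(I+W_\mu)(\zeta-\alpha).$$

These vectors have mean zero and $\xi+\xi'=\zeta$. Consequently $\xi+S_\mu\xi'=\alpha$ and $\xi'+S_\nu\xi=\beta$. Define

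$$\phi=r_1-\sum_z\rho_zf_z\xi'_z,\qquad\psi=r_2-\sum_z\rho_zg_z\xi_z.$$

Then $\mathsf E_x(f_z\phi)=\xi_z$ and $\mathsf E_y(g_z\psi)=\xi'_z$. Hence $\phi+\mathsf E_y(p_0\psi)=r_1$ and $\psi+\mathsf E_x(p_0\phi)=r_2$. So $\mathcal Sr=-(\bar r+\phi+\psi)$ has the required properties, with the norm bound supplied by Step 2.

**Step 4: the nonlinear equations.** Choose $\kappa=L^{O(1)}$ bounding both $4L^2$ and the norm of $\mathcal S$. Let

$$\mathcal N(\chi)=Ee^\chi+p_0(e^\chi-1-\chi).$$

On the ball $\|\chi\|\le4\kappa^2\theta$, the map $\mathcal S\mathcal N$ takes values of norm at most $2\kappa^2\theta+\kappa^2\|\chi\|^2$ and has Lipschitz constant $O(\kappa^4\theta)$. For large enough $A$ it is a contraction of this ball. At its fixed point $\chi$, the function

$$p=\bar aK\bar b\,e^\chi=p_0+h,\qquad h=p_0\chi+\mathcal N(\chi),$$

has $h$ centered. For every input pair, $p$ is therefore a coupling density of Sinkhorn form. By uniqueness it is the density of $\pi_{\mu,\nu}$. Moreover, $\|h\|\le L^{O(1)}\theta<1/(16L^2)$ for large $A$.

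**Step 5: the sampler.** Write $h=\mathbb E_\omega[F_\omega(\mu,x)G_\omega(\nu,y)]$ with $|F_\omega|,|G_\omega|\le1/(4L)$. Replace these factors by $F_\omega-\mathsf E_xF_\omega$ and $G_\omega-\mathsf E_yG_\omega$. They still represent $h$, because $h$ is centered. They now have mean zero and are bounded by $1/(2L)$.

The seed consists of $\omega$, an index $z\sim\rho$ and a uniform sign $\sigma$, all independent. Alice and Bob sample respectively from

$$(f_z+\sigma F_\omega)\,\mu\qquad\text{and}\qquad(g_z+\sigma G_\omega)\,\nu.$$

Both are probability measures, and each depends only on the seed and its owner's input. Averaging over $\sigma$ removes the cross terms, so the joint density is $p_0+h=p$. $\square$

#### A.2.1 Proof of Corollary 1

Take $M=1$, $u_1=v_1=1$ and $\Lambda=2$. The rectangle of all inputs is settled, and $\|K-1\|_\otimes\le e^{\|C\|_\otimes/\lambda}-1\le2^{-A}$ if $c$ is small.

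The norm of $C_2$ is finite because it is a polynomial. For $C_1$, let $h(x)=\operatorname{sign}(\xi\cdot x-t)$, with $\xi$ uniform on the unit sphere and $t$ uniform on $[-\sqrt d,\sqrt d]$. Then $1-\mathbb E\,h(x)h(y)$ is a positive constant times $\|x-y\|_2$. $\square$

### A.3 Proof of Theorem 2

Let $k=\lceil5\|C_q\|_\otimes/\lambda\rceil$. Then $\|K^{1/k}-1\|_\otimes\le e^{1/5}-1<1/4$. With a uniform sign $\sigma$, we can thus write

$$K^{1/k}=\mathbb E\big[(1+\sigma F(x)/2)(1+\sigma G(y)/2)\big],\qquad|F|,|G|\le1.$$

Multiplying $k$ independent copies gives $K=\mathbb E[u(x)v(y)]$ with $u,v\in[1/\Lambda,\Lambda]$ and $\Lambda=2^k$. Put $\theta=\Lambda^{-A}$.

Round to a grid of $N$ cells of diameter $\Delta$, and let $\hat K(x,y)=K(\hat x,\hat y)$. We have $K=\mathbb E\cos(\lambda^{-1/q}\xi\cdot(x-y))$, where $\xi$ is multivariate Cauchy for $q=1$ and Gaussian for $q=2$. Expanding the cosine and using $\mathbb E\|\xi\|_2^{1/2}<\infty$ gives

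$$\|K-\hat K\|_\otimes\le4\,\mathbb E\min(2,\lambda^{-1/q}\Delta\|\xi\|_2)=O\big((\lambda^{-1/q}\Delta)^{1/2}\big).$$

This is at most $\theta/2$ for some $N=e^{O(1+1/\lambda)}$.

Let $K_0$ be the average of $M$ independent copies of $u(\hat x)v(\hat y)$. The norm $\|\hat K-K_0\|_\otimes$ is at most the sum of the $N^2$ absolute entry errors, whose expectation is at most $N^2\Lambda^2/\sqrt M$. We may therefore fix $M=e^{O(1+1/\lambda)}$ copies with $\|K-K_0\|_\otimes\le\theta$.

Each party sends its cell masses, rounded so that mass vectors with the same message are within $\theta\epsilon/L^3$ in $\ell_1$. This takes $O(N(1+1/\lambda))$ bits. For any reference pair in the resulting rectangle, $\bar f_z$ and $\bar g_z$ are constant on cells. By (2) the rectangle is settled, and Theorem 1 applies. $\square$

### A.4 Proof of Theorem 3

**Step 1: features.** Translate the cube to $[1,2]^d$ and put $\beta=2/\lambda$. Replace $K$ by $e^{\beta x\cdot y}$, which has the same Sinkhorn plans. Then $K=\sum_\alpha m_\alpha(x)m_\alpha(y)$, where $m_\alpha(x)=(\beta^{|\alpha|}/\alpha!)^{1/2}x^\alpha$. For $D\ge D_0=\lceil50d\beta\rceil$,

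$$\sum_{|\alpha|>D}\ \sup_{x\in\mathbb C^d,\,|x_i|\le3}|m_\alpha(x)|^2=\sum_{k>D}\frac{(9d\beta)^k}{k!}\le2^{-D}.\tag{4}$$

Let $K_0$ be the truncation at degree $D=jD_0$, for a constant integer $j\ge2$. Let $T$ count the indices with $D_0<|\alpha|\le D$. Summing over those indices,

$$1+\sum_\alpha m_\alpha(x)m_\alpha(y)=\tfrac12\sum_{\alpha,\pm}(T^{-1/2}\pm m_\alpha(x))(T^{-1/2}\pm m_\alpha(y)).$$

Thus $K_0$ has $M=\Theta(\lambda^{-d})$ features $u_z=v_z$, of two kinds:

- $\sqrt M\,m_\alpha$ for $1\le|\alpha|\le D_0$, where $(\beta/D_0)^{D_0}\le m_\alpha^2\le e^{4d\beta}$ on the cube;
- $\sqrt{M/2}\,(T^{-1/2}\pm m_\alpha)$ for $D_0<|\alpha|\le D$, where $|m_\alpha|\le2^{-D_0/2}=o(T^{-1/2})$ by (4).

For fixed $j$ and large $\beta$, we may take $\Lambda=e^{O(\beta)}$ with an implied constant independent of $j$. Now fix $j$ so that $\|K-K_0\|_\otimes\le2^{-D}\le\theta=\Lambda^{-A}$. It remains to reach a settled rectangle. All plans below use $K_0$.

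For $w\in\mathbb R^M$, define

$$r_z^w(x)=\frac{u_z(x)e^{w_z}}{\sum_{z'}u_{z'}(x)e^{w_{z'}}},\qquad\Phi_\mu(w)=\big(\mu(r_z^w)\big)_z.$$

The *solution* of an input pair is $(w,w')=(\log t,\log s)$, with each vector shifted to have sum zero. It satisfies $r_z^w=\rho_zf_z$, $r_z^{w'}=\rho_zg_z$ and

$$\Phi_\mu(w)=\Phi_\nu(w')=\operatorname{softmax}(w+w')=\rho.\tag{5}$$

**Step 2: the first messages.** Partition the cube into $N=O(\lambda^{-d})$ cells $Q$ with centers $x_Q$ and side $h$, a sufficiently small multiple of $\lambda$. On the complex polydisc of radius $h$ about $x_Q$, every feature satisfies $|u_z/u_z(x_Q)-1|\le1/10$. This follows from the degree bound for the first kind and from (4) for the second. Hence, for every $w$, the function $r_z^w$ is holomorphic there and $|r_z^w/r_z^w(x_Q)-1|\le1/4$.

Let $G$ be any $r_z^w$ or any product $r_z^wr_{z'}^w$. By Cauchy's estimates, its Taylor coefficients in $(x-x_Q)/h$ are at most $2G(x_Q)$ in absolute value. Its degree-$k$ remainder on $Q$ is at most $2^{1-k}G(x_Q)$.

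Put $\eta=c\epsilon/N$ for a small constant $c$. Let $\mu_Q$ be $\mu$ conditioned on $Q$, or $\delta_{x_Q}$ if $\mu(Q)=0$. For each cell, Alice sends:

- the mass $\mu(Q)$, using $O(1/\lambda)$ bits;
- the moments of $(x-x_Q)/h$ under $\mu_Q$ up to degree $O(\log(1/\eta))$, using $O(\log(1/\eta))$ bits each.

Bob does the same. Since $1/\eta$ is polynomial in $1/\lambda$, the total is $O(N/\lambda)$ bits. With suitable constants, any $\mu,\mu'$ with the same message satisfy

$$|\mu_Q(G)-\mu'_Q(G)|\le\eta\inf_QG,\qquad\sum_Q|\mu(Q)-\mu'(Q)|\le\eta/L^2.\tag{6}$$

As $G$ varies by at most a factor $L^2$ on the cube, also

$$|\mu(G)-\mu'(G)|\le2\eta\,\mu(G).\tag{7}$$

**Step 3: the first messages locate the solution.** We show that replacing $\mu$ by such a $\mu'$ changes $w$ and $w'$ by $O(N\eta)$ in $\ell_\infty$.

Let $p(x,y)=\sum_zr_z^w(x)r_z^{w'}(y)/\rho_z$ be the density for $(\mu,\nu)$. It varies by a factor less than $3$ on each product of two cells. For $x\in Q$, define

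$$\hat p(x,y)=p(x,y)+(\mu_Q-\mu'_Q)\big(p(\cdot,y)\big)+\sum_{Q'}\big(\mu(Q')-\mu'(Q')\big)\,\mu_{Q'}\big(p(\cdot,y)\big).$$

By (1), integrating $\hat p$ against either $\mu'$ or $\nu$ gives $1$. By (2) and (6), $|\hat p-p|\le2\eta p$.

Write the Sinkhorn density for $(\mu',\nu)$ as $p\,e^{\phi(x)-\psi(y)}$. Choose a median of $\phi$ under each nonempty $\mu'$-cell and of $\psi$ under each nonempty $\nu$-cell. Consider the smallest interval containing all values of $\phi$ and $\psi$ on the supports. Suppose an interior point $\ell$ is farther than $\gamma=50\eta$ from all these medians.

Let $\chi=\mathbf 1\{\phi(x)>\ell\}-\mathbf 1\{\psi(y)>\ell\}$. It is nonzero on a set of positive $\mu'\otimes\nu$-measure. Within each product of cells, at least a quarter of the measure of $\{\chi\ne0\}$ has $|\phi-\psi|\ge\gamma$:

- If the two medians are on opposite sides of $\ell$, then with probability at least $1/4$ each variable is at least as far out as its median.
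- If they are on the same side, then whenever one variable is on the other side, its partner is at least as far out as its own median with probability at least $1/2$.

The integral of $\chi$ is the same under all couplings. Since $\chi(e^{\phi-\psi}-1)\ge0$, integration against $\mu'\otimes\nu$ gives

$$\frac{1-e^{-\gamma}}{12}\int|\chi|p\le\int\chi p\,(e^{\phi-\psi}-1)=\int\chi(\hat p-p)\le2\eta\int|\chi|p.$$

This is false for small $\eta$. The interval is therefore covered by the $\gamma$-neighborhoods of at most $2N$ medians and has length $O(N\eta)$.

The numbers $s_z$ and $t_z$ change by the factors $\mu'(f_ze^\phi)$ and $\nu(g_ze^{-\psi})$. Since $\nu(g_z)=1$ and $\mu'(f_z)=1+O(\eta)$ by (7), the claim follows. The same argument applies to Bob.

**Step 4: halving.** Fix a pair $(\mu_*,\nu_*)$ in the rectangle, with solution $(w_*,w'_*)$. Let $H,H',V$ be the derivatives of the three maps in (5) at this solution.

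The derivative of $\Phi_\mu$ at $w$ is the graph Laplacian with edge weights $\mu(r_z^wr_{z'}^w)$. That of softmax has weights $\rho_z\rho_{z'}$. We regard these matrices as positive definite operators on vectors of sum zero. The law of total variance gives $H,H'\preceq V\preceq I$, and (2) gives $H,H'\succeq(LM)^{-O(1)}I$.

By Step 3, the convex hull of all solutions in the rectangle lies within $O(N\eta)$ of $(w_*,w'_*)$. Choose $c$ small. By (7), for every input in the rectangle and every point of this hull,

$$\text{all edge weights are within a factor }1\pm\epsilon/3\text{ of those of }H,H',V.\tag{8}$$

Write $|\xi|_A^2=\xi^\top H^{-1}\xi$ and $|\xi|_B^2=\xi^\top H'^{-1}\xi$. The parties maintain a publicly chosen pair $(\mu_0,\nu_0)$ in the current rectangle, with data $(w_0,w'_0,\rho_0)$, such that throughout the rectangle

$$|\Phi_\mu(w_0)-\rho_0|_A\le\delta,\qquad|\Phi_\nu(w'_0)-\rho_0|_B\le\delta.\tag{9}$$

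Initially this holds with $\delta=(LM)^{O(1)}$. A ball of radius $\delta$ is covered by $17^M$ balls of radius $\delta/8$. In one round, each party names a covering ball containing its vector in (9), using $O(M)$ bits. They then publicly choose a pair $(\mu_1,\nu_1)$ in the new rectangle, with data $(w_1,w'_1,\rho_1)$. We show that (9) holds for this pair with $\delta/2$.

Put $\xi=\rho_1-\rho_0$, $\zeta=\Phi_{\mu_1}(w_0)-\rho_0$ and $\zeta'=\Phi_{\nu_1}(w'_0)-\rho_0$. Integrating derivatives along segments in (5) gives

$$\xi=\zeta+\tilde H(w_1-w_0)=\zeta'+\tilde H'(w'_1-w'_0)=\tilde V(w_1-w_0+w'_1-w'_0).$$

By (8), the averaged derivatives $\tilde H,\tilde H',\tilde V$ are within a factor $1\pm\epsilon$ of $H,H',V$ as quadratic forms. Eliminating the increments of $w,w'$ yields

$$(\tilde H^{-1}+\tilde H'^{-1}-\tilde V^{-1})\,\xi=\tilde H^{-1}\zeta+\tilde H'^{-1}\zeta'.$$

Because $H,H'\preceq V$, the matrix on the left dominates $\frac13(\tilde H^{-1}+\tilde H'^{-1})$. Pairing with $\xi$ and applying Cauchy–Schwarz gives $|\xi|_A+|\xi|_B=O(\delta)$. Hence $\|H^{1/2}(w_1-w_0)\|_2=O(\delta)$. For any $\mu$ in the new rectangle, (8) now gives

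$$|\Phi_\mu(w_1)-\Phi_{\mu_1}(w_1)|_A\le|\Phi_\mu(w_0)-\Phi_{\mu_1}(w_0)|_A+O(\epsilon\delta)\le\delta/4+O(\epsilon\delta)\le\delta/2$$

for small $\lambda$. Bob's side is symmetric.

After $O(1/\lambda)$ rounds, $\delta\le\theta\epsilon/(LM)$. Since $H,H'\preceq I$ and every coordinate of $\rho_0$ is at least $1/(LM)$, (9) gives the first condition of Definition 3. The second follows from (8). The total communication is $O((N+M)/\lambda)=O(\lambda^{-(d+1)})$, and Theorem 1 completes the proof. $\square$

### A.5 Proof of Lemma 1

Use one seed to generate labels $I,I',J,J'$ for $\mu,\mu',\nu,\nu'$, conditionally independently. The alternating sum is the expectation of

$$(\mathbf 1\{I=1\}-\mathbf 1\{I'=1\})(\mathbf 1\{J=1\}-\mathbf 1\{J'=1\}).$$

This has absolute value at most $1$ and vanishes unless $I\ne I'$ and $J\ne J'$. In that case the two-element subsets $\{I+1,I'+1\}$ and $\{J,J'\}$ of $\mathbb Z_3$ intersect. A union bound finishes the proof. $\square$

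### A.6 Proof of Theorem 4

**Step 1: the instances.** Center a regular hexagon of side $1/4$ in the cube, parallel to the first two axes. Call its vertices $x_0,y_0,x_1,y_1,x_2,y_2$ in cyclic order, so that $x_i$ is opposite $y_{i+1}$. Each side costs $s=4^{-q}$ and each long diagonal costs at least $2s$. Put

$$\eta=e^{-s/(400\lambda)},\qquad\delta=\eta^{33}.$$

The allowed sampling error is at most $\eta^{100}$.

For $q=1$, let $o$ be the midpoint of $x_0y_0$. For $q=2$, move this midpoint outward by $1/8$, perpendicular to the side. In both cases, $o$ has cost $s/2$ to $x_0$ and $y_0$, and cost at least $s$ to the other vertices.

Fix a small ball about $o$ inside the cube, independent of $\lambda$. Choose it so that costs within it are at most $s/1200$, and costs to each vertex differ from those of $o$ by at most $s/1200$. Let $G$ be a finite subset of this ball. For probability vectors $\alpha,\beta$ on $G$, define the inputs as follows:

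- $\mu$ has masses $\frac13-\delta,\frac13,\frac13$ at $x_0,x_1,x_2$, and masses $\delta\alpha$ on $G$;
- $\nu$ has masses $\frac13-\delta,\frac13,\frac13$ at $y_0,y_1,y_2$, and masses $\delta\beta$ on $G$.

Give each vertex its index as label, and give $G$ the label $0$. For $x,y\in G$, let

$$Z(x,y)=\frac{K(x,y)K(x_0,y_0)}{K(x,y_0)K(x_0,y)}\in[\eta,1/\eta].$$

**Step 2: the circulation.** Write $\pi=\pi_{\mu,\nu}$ and $\pi_{ij}=\pi(x_i,y_j)$. We prove that, for a number $\gamma$ independent of $\alpha,\beta$,

$$\pi(J=I+1)=O(\eta^{100}),\qquad\pi_{11}=\gamma-\eta^{66}\alpha^\top Z\beta+O(\eta^{97}).\tag{10}$$

The matrix $\pi_{ij}$ has the form $a_iK(x_i,y_j)b_j$, with row and column sums in $[\frac13-2\delta,\frac13]$. Take the row $i$ with largest $a_i$. Its share of each of its two adjacent columns is at least $a_i/(a_i+a_{i'}+\eta^{400}a_i)$, where $i'$ runs over the other two rows. Both bounds are at least $1/(2+\eta^{400})$, and their sum is at most $1+O(\delta)$.

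Thus all $a_i$ agree up to a factor $1+O(\delta)$, and by symmetry so do all $b_j$. The six sides therefore have mass $\frac16+O(\delta)$, and the diagonals have mass $O(\eta^{400})$.

For $x\in G$ and $j\ne0$, the cost gap gives $\pi(x,y_j)=O(\eta^{100})\pi(x,y_0)$. The symmetric bound holds for $y\in G$. This proves the first part of (10).

For $x,y\in G$, the Sinkhorn form gives

$$\pi(x,y)=\pi(x,y_0)\,\pi(x_0,y)\,Z(x,y)/\pi_{00}.$$

Summing over $y\in G$ shows that $\pi(\{x\}\times G)=O(\delta/\eta)\pi(x,y_0)$. Hence $\pi(x,y_0)=\delta\alpha(x)(1+O(\eta^{32}))$, and similarly for $\pi(x_0,y)$. It follows that

$$D:=\pi(G\times G)=6\eta^{66}\alpha^\top Z\beta+O(\eta^{97}).$$

Put $t=\pi_{11}$. Up to errors $O(\eta^{100})$, the marginal equations give

$$\pi_{22}=t,\qquad\pi_{10}=\pi_{21}=\pi_{02}=\tfrac13-t,\qquad\pi_{00}=t-2\delta+D.$$

All sides have equal cost, so $\pi_{00}\pi_{11}\pi_{22}=\pi_{10}\pi_{21}\pi_{02}$. Therefore

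$$F(t):=t-\frac{(1/3-t)^3}{t^2}=2\delta-D+O(\eta^{100}).$$

We have $F(1/6)=0$ and $F'(1/6)=6$. Inverting near $1/6$ gives $t=F^{-1}(2\delta)-D(\frac16+O(\delta))+O(\eta^{100})$, which proves (10).

**Step 3: a well-conditioned set.** Let $G$ consist of the points of $h\mathbb Z^d$ in the ball. The Fourier transform $\widehat K$ of $x\mapsto K(x,0)$ is positive. Restrict the Fourier integral for $\sum_{x,y\in G}\xi_x\xi_yK(x,y)$ to $[-\pi/h,\pi/h]^d$ and apply Parseval's identity. This gives

$$\sigma_{\min}(K|_{G\times G})\ge h^{-d}\min_{\|\omega\|_\infty\le\pi/h}\widehat K(\omega).$$

- For $q=1$, $\widehat K(\omega)=c_d\lambda^d(1+\lambda^2\|\omega\|_2^2)^{-(d+1)/2}$. Take $h=\eta^{1/(2d)}$. The bound is $\Omega(h/\lambda)$, and $|G|=\Theta(\eta^{-1/2})$.
- For $q=2$, $\widehat K(\omega)=(\pi\lambda)^{d/2}e^{-\lambda\|\omega\|_2^2/4}$. Take $h=\kappa\lambda$ for a large constant $\kappa$. For small $\lambda$ the bound is at least $e^{-d\pi^2/(4\kappa^2\lambda)}$, and $|G|=\Theta(\lambda^{-d})$.

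In both cases, for small $\lambda$, the least singular value is at least $\eta$ and $|G|\le1/\eta$. The matrix $Z$ is obtained from $K|_{G\times G}$ by scaling rows and columns by factors at least $\eta^{1/3}$. Hence $\|Z^{-1}\|_{\mathrm{op}}\le\eta^{-2}$.

**Step 4: an embedded inner product.** Let $m=|G|-2$. Choose orthonormal vectors $e_1,\dots,e_m$ with $\mathbf 1^\top e_k=\mathbf 1^\top Z^{-1}e_k=0$, and a prime $P\in[1/(2\eta),1/\eta]$. For $u,v\in\{0,\dots,P-1\}^m$, set

$$\alpha_u=\frac{\mathbf 1}{|G|}+\eta^3\sum_ku_ke_k,\qquad\beta_v=\frac{\mathbf 1}{|G|}+\eta^5\sum_kv_kZ^{-1}e_k.$$

Both perturbations have sum zero and Euclidean norm at most $\eta^3P\sqrt m\le\eta^{3/2}<1/|G|$. These are thus probability vectors, and

$$(\alpha_u-\alpha_{u'})^\top Z(\beta_v-\beta_{v'})=\eta^8\langle u-u',v-v'\rangle.$$

Suppose the four pairs in $\{u,u'\}\times\{v,v'\}$ share coins and transcript, and the sampler is accurate on all four. Lemma 1 and (10) give $\eta^{74}|\langle u-u',v-v'\rangle|=O(\eta^{97})$. The inner product is an integer, so for small $\lambda$,

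$$\langle u-u',v-v'\rangle=0.\tag{11}$$

**Step 5: counting.** Let the protocol use $B$ bits. Fix coins for which it is accurate on at least $2/3$ of all $(u,v)$. Its transcripts partition these pairs into at most $2^B$ rectangles. Some rectangle $S\times T$ has size at least $2^{-B}P^{2m}/3$ and accuracy on at least $1/3$ of its pairs.

Draw $u,u'\in S$ and $v,v'\in T$ independently and uniformly. By Cauchy–Schwarz applied twice, the sampler is accurate on all four pairs with probability at least $3^{-4}$.

For $k\not\equiv0\pmod P$, the matrix $(e^{2\pi\mathrm ik\langle u,v\rangle/P})_{u,v}$ has operator norm $P^{m/2}$. Condition on $u',v'$ and expand the following congruence in characters. Together with (11), this gives

$$3^{-4}\le\Pr\big[\langle u-u',v-v'\rangle\equiv0\ (\mathrm{mod}\ P)\big]\le\frac1P+\sqrt{\frac{P^m}{|S||T|}}.$$

Hence $|S||T|=O(P^m)$ and $B\ge m\log_2P-O(1)$. Since $\log P=\Theta(1/\lambda)$, the values of $|G|$ in Step 3 give both bounds.

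**Step 6: uniform inputs.** The hard family is finite. Approximate each member weakly by uniform measures on $n$ distinct points, labeling each point by the nearest atom of that member. For fixed $\lambda$, the logarithms of the extended Sinkhorn scalings are uniformly Lipschitz. After normalization, Arzelà–Ascoli and uniqueness show that the Sinkhorn plans converge weakly as $n\to\infty$, so their label probabilities converge.

For all large $n$, (10) therefore holds throughout the approximating family, with $\pi_{11}$ read as $\pi(I=J=1)$. Steps 4 and 5 use only these label probabilities, so the same bounds follow. $\square$
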